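\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathcal{R}}

\begin{document}
\title{A Short Proof of the Optimal Revenue Guarantee\\ for Competitive Mechanisms under Mean Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A seller of one good knows only that the bidders' private values lie in $[0,1]$ and have given, possibly unequal, means. Bidders play undominated strategies and must be willing to participate after learning their values. \citet{che} showed that a second-price auction with a common random reserve has the best revenue guarantee among competitive mechanisms, which never sell to a bidder whose value is clearly low. We give a short, self-contained proof of this theorem, including its saddle point. One scalar equation determines the guarantee. The lower bound holds because the winner pays at least the second-highest value and at least the reserve. The upper bound holds because the highest bidder cannot gain by rescaling his quantile. The proof needs no duality theorem, revelation principle, envelope formula or virtual values.
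\end{abstract}

\section{Introduction}

The optimal auction of \citet{myerson} is computed from the distribution of the bidders' values. A seller who has estimated only the mean and the range of each value cannot carry out this computation. She can, however, rank mechanisms by their revenue guarantees, that is, by what they earn under the least favorable joint distribution and the least favorable information among the bidders.

Which mechanism should she use? \citet{che} answers this question for \emph{competitive} mechanisms, a class that contains the first-price and second-price auctions. With private values, undominated play and interim participation constraints, the best guarantee in this class belongs to a second-price auction with a random reserve. The reserve is common to all bidders even if their means differ.

Our purpose is to prove this theorem more simply, for any number of bidders and any means in $(0,1)$. The theorem, the reserve distribution and the worst-case value distribution are all Che's. His proof has three substantial steps, and we replace each of them.

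First, Che identifies the bidders who matter by solving an equation for each candidate cutoff and proving that a search over cutoffs ends at a consistent one. We define the guarantee $\alpha$ directly by $\sum_i(m_i-\alpha)^+=\alpha\ln(1/\alpha)$, where $m_i$ is bidder $i$'s mean. No search is needed.

Second, he verifies nature's best response by passing to an auction with fewer bidders, checking that revenue agrees with an affine function on the worst-case support, and comparing the two functions on three regions. We reach the same affine bound in one line, without computing the revenue function. When the reserve is zero we count the second-highest value, and otherwise we count only the reserve.

Third, he bounds the revenue of a competitive mechanism through the revelation principle, the envelope theorem and a virtual-value calculation with a separate term for an atom. We use one family of deviations in the original game: a highest bidder at quantile $q<\lambda$ acts as he would at quantile $q/\lambda$. This gives the bound $\alpha/\lambda$ for every $\lambda\in(0,1)$. The upper and lower bounds then meet, so equality at the saddle point requires no calculation.

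The work closest to ours, after \citet{che}, is \citet{carrasco}, \citet{kocyigit}, \citet{heli}, \citet{zhang} and \citet{bachrach}. These papers treat other models or special cases, and we know of no proof of the full theorem other than Che's.

\citet{carrasco} solve the problem with one buyer. With a known mean and range, their solution already pairs a price density proportional to $1/p$ with a truncated equal-revenue distribution, as does the regret problem of \citet{bs}. \citet{kocyigit} allow several bidders with equal means and optimize over dominant-strategy mechanisms that serve only a highest bidder.

\citet{heli} and \citet{zhang} obtain second-price auctions with random reserves when the seller knows the marginal distributions, under regularity conditions. Both argue by duality. \citet{bachrach} assume instead that the seller knows expected order statistics. In their baseline model they bound revenue under an equal-revenue distribution by means of virtual values.

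Finally, the one-buyer inequality inside our third step is classical. It follows from the optimality of posted prices \citep{myerson,rz}, although we prove it without that result. The use of quantiles goes back to \citet{br}. Bounding revenue by a well-chosen family of deviations is in the spirit of \citet{bbm}, who use upward deviations to bound first-price revenue from below.

Section \ref{sec:model} sets out the model. Section \ref{sec:spa} constructs the two strategies and states the revenue bounds. Section \ref{sec:comp} turns to competitive mechanisms and the main theorem, and Section \ref{sec:conc} closes. The proofs are in the Appendix.

\section{Model}\label{sec:model}

There are $n\ge2$ bidders with values $\mathbf v=(v_1,\dots,v_n)\in[0,1]^n$. The seller knows their means $1>m_1\ge\dots\ge m_n>0$. A distribution $F$ on $[0,1]^n$ is \emph{feasible} if it has these means. Each bidder observes his own value and a further signal. An \emph{information structure} $I$ specifies the joint law of the signals given $\mathbf v$. Under the \emph{uninformed common-prior} structure $I_0$, the bidders commonly know $F$ and each observes nothing beyond his own value.

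A mechanism $M$ gives each bidder a set of actions. It maps an action profile to winning probabilities $x_i\ge0$, with $\sum_ix_i\le1$, and to payments $t_i\in\mathbb R$. Bidder $i$'s payoff is $v_ix_i-t_i$. Strategies may be mixed, all maps are measurable, and equilibrium payments are integrable. An \emph{equilibrium} is a strategy profile with two properties.
\begin{itemize}
\item[(IC)] No bidder can raise his expected payoff by changing his strategy.
\item[(IR)] Each bidder's expected payoff, conditional on his information, is almost surely nonnegative.\footnote{\citet{che} first writes participation ex ante, but his proof uses the interim constraint, which he labels (IR-0). The saddle point needs the interim form. In the notation of Section \ref{sec:spa}, if $k\ge2$, a second-price auction with no reserve and compulsory fees $(m_i-\alpha)^+$ meets the ex ante constraint under $F^*$ and earns $\alpha+\alpha\ln(1/\alpha)$.}
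\end{itemize}

Let $\R(M,I,F)$ be the infimum of expected revenue over equilibria in which no type uses a weakly dominated action. We call these equilibria \emph{undominated}, and set $\R(M,I,F)=0$ if there are none. The \emph{revenue guarantee} of $M$ is $\inf_{F,I}\R(M,I,F)$, where $F$ ranges over feasible distributions.

\section{The Robust Second-price Auction}\label{sec:spa}

\subsection{Random reserve prices}

Write $v^{(1)}\ge v^{(2)}$ for the two highest values. The mechanism $S_G$ collects bids in $[0,1]$ and independently draws a reserve $p$ from $G$. A highest bidder, chosen uniformly in a tie, wins if his bid exceeds $p$. He pays the larger of $p$ and the second-highest bid. Under every information structure, truthful bidding is weakly dominant and is an undominated equilibrium. Its revenue at $\mathbf v$ is
\[
\phi(\mathbf v;G)=\int\max\{v^{(2)},p\}\,1_{\{v^{(1)}>p\}}\,dG(p).
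\]

\subsection{The two strategies with $n$ bidders}

\paragraph{Active bidders.} Both strategies are built from one number.

\begin{lem}\label{lem:alpha}
Exactly one $\alpha\in(0,1)$ satisfies
\begin{equation}\label{eq:alpha}
\sum_{i=1}^n(m_i-\alpha)^+=\alpha\ln(1/\alpha),
\end{equation}
and $\alpha<m_1$.
\end{lem}
\begin{proof}
See Appendix \ref{app:alpha}.
\end{proof}

Call bidder $i$ \emph{active} if $m_i>\alpha$, and let $k\ge1$ be the number of active bidders. Che's cutoff conditions ask that exactly the first $k$ means exceed $\alpha$ and that $\sum_{i\le k}m_i=k\alpha+\alpha\ln(1/\alpha)$. These conditions amount to \eqref{eq:alpha}, so our $k$ and $\alpha$ are his.

\paragraph{Nature's strategy.} Nature picks a \emph{leader} $L$, who is bidder $i$ with probability
\[
\theta_i=\frac{(m_i-\alpha)^+}{\alpha\ln(1/\alpha)}.
\]
These probabilities sum to one by \eqref{eq:alpha}. Independently, nature draws a quantile $Q$ uniformly from $(0,1)$ and sets
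\[
v_L=w(Q):=\min\{1,\alpha/Q\},\qquad v_i=\ell_i:=\min\{m_i,\alpha\}\quad\text{for }i\ne L.
\]
Let $F^*$ be the law of $\mathbf v$. The leader is the only bidder whose value exceeds $\alpha$. Since $\int_0^1w(q)\,dq=\alpha+\alpha\ln(1/\alpha)$, an active bidder has mean $\alpha+\theta_i\alpha\ln(1/\alpha)=m_i$. An inactive bidder always has value $m_i$. Thus $F^*$ is feasible.

\paragraph{Seller's strategy.} Put
\[
c=\frac1{k-1+\ln(1/\alpha)}.
\]
The reserve distribution $G^*$ has mass $(k-1)c$ at zero and density $c/p$ on $(\alpha,1)$. The choice of $c$ makes the total mass one. Every undominated equilibrium of $S_{G^*}$ has the same outcome as truthful bidding.\footnote{If $k\ge2$, the reserve is zero with positive probability, so an untruthful bid is strictly worse than the truthful one when the highest rival bid lies strictly between them. If $k=1$, an untruthful bid is strictly worse against rival bids of zero, unless both the bid and the value are at most $\alpha$. In that case the reserve almost surely exceeds both, and the choice between them does not affect the outcome.}

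\begin{thm}\label{thm:bounds}
\leavevmode
\begin{enumerate}
\item[(a)] $\R(S_{G^*},I,F)\ge\alpha$ for every feasible $F$ and every $I$.
\item[(b)] Take any mechanism and any equilibrium under $(I_0,F^*)$ in which, almost surely, no bidder other than the leader wins. Its expected revenue is at most $\alpha$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix \ref{app:bounds}.
\end{proof}

Part (b) covers truthful bidding in every $S_G$. Hence $(G^*,F^*)$ is a saddle point of the game in which the seller chooses only the reserve distribution, which is Theorem 1 of \citet{che}.

\section{Optimality among Competitive Mechanisms}\label{sec:comp}

Let $F$ be any distribution on $[0,1]^n$. A type $(i,v)$ with $\mathbb P_F(v_i=v)>0$ is \emph{clearly low} if, almost surely,
\begin{enumerate}
\item[(C1)] whenever $v_i=v$, some rival $j\ne i$ has $v_j>v$; and
\item[(C2)] whenever a rival $j\ne i$ has $v_j>v$, bidder $i$ has $v_i=v$.
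\end{enumerate}
A mechanism is \emph{competitive} if, for every $F$, clearly low types win with probability zero in all of its undominated equilibria under $(I_0,F)$. Let $\widehat{\mathcal M}$ denote the class of competitive mechanisms.

\begin{thm}[\citealp{che}, Theorem 2]\label{thm:main}
The auction $S_{G^*}$ is competitive. For every $M\in\widehat{\mathcal M}$, every feasible $F$ and every $I$,
\begin{equation}\label{eq:saddle}
\R(M,I_0,F^*)\le\R(S_{G^*},I_0,F^*)=\alpha\le\R(S_{G^*},I,F).
\end{equation}
Consequently, $S_{G^*}$ has the largest revenue guarantee in $\widehat{\mathcal M}$, namely $\alpha$.
\end{thm}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

One point about the definition deserves comment. Conditions (C1) and (C2) follow the definition that Che gives in words and uses in his proof, under which bidder $i$ need not know which rival is higher. His displayed formula, read literally, asks instead for one fixed rival:
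\begin{equation}\label{eq:fixed}
\text{for some }j\ne i,\text{ the events }\{v_i=v\}\text{ and }\{v_j>v\}\text{ coincide almost surely.}
\end{equation}
When $k\ge3$, the active types $(i,\alpha)$ of $F^*$ do not satisfy \eqref{eq:fixed}. Under that reading, neither his argument nor ours gives the first inequality in \eqref{eq:saddle}, and we do not claim it. The optimality of the auction survives, however. The following supplement is not used in proving Theorem \ref{thm:main}.

\begin{prop}\label{prop:fixed}
If \eqref{eq:fixed} replaces (C1) and (C2) in the definition of a clearly low type, then $S_{G^*}$ is still competitive and still has the largest revenue guarantee among competitive mechanisms.
\end{prop}
\begin{proof}
See Appendix \ref{app:fixed}.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have derived Che's theorem from two inequalities. Under $G^*$, the zero reserve collects a multiple of the second-highest value, and the positive reserves collect at least a multiple of the highest value's excess over $\alpha$. Together these bound revenue in terms of the sum of the active values, whose mean the seller knows. Under $F^*$, a competitive mechanism can earn revenue only from the leader, and his freedom to rescale his quantile holds that revenue to $\alpha$.

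\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:alpha}}\label{app:alpha}

The function $f(a)=\sum_i(m_i-a)^++a\ln a$ is continuous and strictly convex on $(0,1]$. Since $f(0^+)>0>f(m_1)$, it has a zero in $(0,m_1)$. It also vanishes at $1$, and a strictly convex function has at most two zeros. \qed

\subsection{Proof of Theorem \ref{thm:bounds}}\label{app:bounds}

\subsubsection{Nature's problem: part (a)}

A zero reserve yields $v^{(2)}$, and a reserve $p<v^{(1)}$ yields at least $p$. Therefore
\[
\phi(\mathbf v;G^*)\ \ge\ (k-1)c\,v^{(2)}+c\,(v^{(1)}-\alpha)^+\ \ge\ c\,(v_1+\dots+v_k-\alpha).
\]
The second inequality holds because the largest of $v_1,\dots,v_k$ is at most $v^{(1)}$ and the others are at most $v^{(2)}$. Under any feasible $F$, by \eqref{eq:alpha}, the right side has expectation
\[
c\,(m_1+\dots+m_k-\alpha)=c\,\bigl((k-1)\alpha+\alpha\ln(1/\alpha)\bigr)=\alpha.
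\]
Undominated equilibria exist and have the truthful outcome under every $I$, so (a) follows. \qed

\subsubsection{Seller's problem: part (b)}

Each bidder can tell from his value whether he is the leader. When he is not, he never wins, so by (IR) his expected payment is at most zero. It remains to fix an active bidder $i$ and show that his expected payment given $L=i$ is at most $\alpha$.

Given $L=i$, the rivals' values are constants, so under $I_0$ their actions are independent of $Q$. Let $X(q)\in[0,1]$ and $T(q)$ be $i$'s winning probability and expected payment against these actions when he plays the equilibrium mixed action of the value $w(q)$. We may treat $i$ as knowing $Q$. If $v_i<1$ then $Q=\alpha/v_i$, and if $v_i=1$ he can draw $Q$ uniformly from $(0,\alpha]$ himself.

Fix $\lambda\in(0,1)$. Consider the deviation in which $i$ plays as the value $w(Q/\lambda)$ when he is the leader and $Q<\lambda$, and otherwise changes nothing. Then
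\begin{align*}
\int_0^1\bigl[w(q)X(q)-T(q)\bigr]\,dq
&\ge\int_0^\lambda\bigl[w(q)X(q)-T(q)\bigr]\,dq&&\text{by (IR)}\\
&\ge\int_0^\lambda\bigl[w(q)X(q/\lambda)-T(q/\lambda)\bigr]\,dq&&\text{by (IC)}\\
&=\int_0^1\bigl[\min\{\lambda,w(q)\}X(q)-\lambda T(q)\bigr]\,dq,
\end{align*}
where the last line substitutes $\lambda q$ for $q$ and uses $\lambda w(\lambda q)=\min\{\lambda,w(q)\}$. Rearranging,
\[
(1-\lambda)\int_0^1T(q)\,dq\ \le\ \int_0^1\bigl(w(q)-\lambda\bigr)^+X(q)\,dq\ \le\ (1-\lambda)\,\frac\alpha\lambda,
\]
because the middle integrand is at most $1-\lambda$ and vanishes for $q\ge\alpha/\lambda$. Divide by $1-\lambda$ and let $\lambda\uparrow1$ to obtain $\int_0^1T(q)\,dq\le\alpha$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

In an undominated equilibrium of $S_{G^*}$, only a bidder with the highest value can win. By (C1), $S_{G^*}$ is competitive.

Under $F^*$, the events $\{v_i=\ell_i\}$ and $\{\max_{j\ne i}v_j>\ell_i\}$ both equal $\{L\ne i\}$. So every bidder other than the leader has a clearly low type, and a competitive mechanism $M$ can sell only to the leader. Theorem \ref{thm:bounds}(b) gives $\R(M,I_0,F^*)\le\alpha$. This also holds if $M$ has no undominated equilibrium, since then $\R(M,I_0,F^*)=0$.

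Theorem \ref{thm:bounds}(a) gives $\alpha\le\R(S_{G^*},I,F)$. Taking $M=S_{G^*}$ and $(I,F)=(I_0,F^*)$ in the two bounds yields the equality in \eqref{eq:saddle}. Finally, $F^*$ is feasible, so no competitive mechanism guarantees more than $\alpha$. \qed

\subsection{Proof of Proposition \ref{prop:fixed}}\label{app:fixed}

Condition \eqref{eq:fixed} implies (C1), so $S_{G^*}$ remains competitive, and it guarantees $\alpha$. Fix $b\in(\alpha,m_k)$. It suffices to find a feasible distribution under which, with $I_0$, no competitive mechanism earns more than $b$.

Choose $\alpha<a_1<\dots<a_k<b$, and draw $L$ and $Q$ as before. Inactive bidders keep the values $m_i$. An active bidder $i\ne L$ has value $a_{\min\{i,L\}}$. The leader has value $\min\{u_L,b/Q\}$, for caps $u_1,\dots,u_k$ chosen as follows. The mean of an active bidder $i$ depends only on his own cap, and does so continuously. It is at most $b<m_i$ when $u_i=b$. It is at least $m_i$ when $u_i=1$, since his value is then never below its counterpart under $F^*$. Hence some $u_i\in(b,1]$ makes it equal to $m_i$.

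The leader is the only bidder with a value above $b$, and every type of a non-leader satisfies \eqref{eq:fixed}. For an inactive bidder take $j=1$, whose value always exceeds $\alpha$. For an active bidder $i$,
\begin{align*}
\{v_i=a_s\}&=\{L=s\}=\{v_s>a_s\}&&\text{for }s<i,\\
\{v_i=a_i\}&=\{L>i\}=\{v_{i+1}>a_i\}&&\text{if }i<k.
\end{align*}
So a competitive mechanism sells only to the leader. Given $L=i$, the rivals' values are again constants. After dividing $i$'s values and payments by $u_i$, the proof of Theorem \ref{thm:bounds}(b) applies with $b/u_i$ in place of $\alpha$. It bounds his expected payment as leader by $u_i\cdot b/u_i=b$, and non-leaders again pay at most zero in expectation. Revenue is therefore at most $b$. \qed

\end{document}
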